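\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\calM}{\mathcal{M}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\powset}{\mathcal{P}}
\newcommand{\lfp}{\mathrm{lfp}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\modelsa}{\models_{\mathrm{a}}}
\newcommand{\subst}[1]{[\ol{X}\backslash #1]}

\title{A short proof of the abstract fixed-point theorem\\ for Horn formula equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Horn formula equations in first-order logic whose unknowns range over abstract domains given by Galois connections.
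Hetzl and Kloibhofer proved that if such an equation can be satisfied in these domains, then an explicit fixed-point formula defines the least relations that satisfy it.
We prove their theorem directly from the definitions, using no auxiliary lemma and no external result.
A single intersection, formed as in Tarski's fixed-point argument, yields the fixed point and determines whether the equation can be satisfied.
The abstract domains need only be partially ordered sets.
\end{abstract}

\section{Introduction}

The search for predicates that make a given formula true belongs to the classical algebra of logic~\cite{Schroeder}.
It led to second-order quantifier elimination~\cite{Ackermann} and is now, as constrained Horn clause solving, a standard approach to program verification~\cite{Bjorner}.
A small instance over the integers is the Horn formula equation
\begin{equation}\label{eq.run}
\exists X\,\big(X(1)\land\forall u\,(X(u)\to X(u+4))\land\neg X(3)\big).\tag{$*$}
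\end{equation}
The first two clauses generate the set $\{1,5,9,\ldots\}$, which avoids $3$, so \eqref{eq.run} is true.
In verification one often admits only sets of a prescribed shape, and this can change the answer.
The residue class $1+4\Int$ satisfies all three clauses, but no interval does.

Hetzl and Kloibhofer~\cite{HK25} describe such restrictions by \emph{model abstractions}, a logical form of abstract interpretation~\cite{CC77}.
Their main result, the abstract fixed-point theorem, assigns to every Horn formula equation a tuple $\ol{\mu}$ of least fixed-point formulas.
In every model abstraction in which the equation is true, $\ol{\mu}$ is its least witness.
Their proof sorts the clauses into three kinds and rewrites the equation so that positive and negative occurrences of the unknowns are separated.
It then applies a generalisation of a lemma of Nonnengart and Sza{\l}as~\cite{NS}.
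That generalisation is derived from a monotonicity lemma for first-order formulas and from the Knaster--Tarski theorem, for which the abstract lattices have to be complete.

In this paper we replace this chain of results by one construction.
For a tuple $R$ of abstract relations let $T(R)$ be the set of heads, \emph{including $\bot$}, of the clause instances whose bodies are true under $R$.
Intersect the sets $T(R)$ over all $R$ that contain their own consequences other than $\bot$.
The abstraction of this intersection is the least fixed point, and the equation is true precisely if the intersection omits $\bot$.
This has two advantages:
1.~All clauses are treated alike and no formula is rewritten, so neither a normal form nor an elimination lemma is needed.
2.~The intersection is taken in a power set, so the abstract domains need no meets or joins, and the existence of the fixed point is obtained along the way.

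We fix notation in Section~\ref{sec.prelim} and recall Horn formula equations in Section~\ref{sec.feq}.
Section~\ref{sec.thm} contains the theorem, the abstract semantics and, in Section~\ref{sec.proof}, the proof.
The theorem and its setting are due to~\cite{HK25}.
Our tools are classical: the immediate consequence operator of van Emden and Kowalski~\cite{vEK}, the treatment of falsity as a derivable atom~\cite{KG,BM}, and Tarski's intersection argument~\cite{Tarski}.
What we contribute is the way they are combined.
Section~\ref{sec.related} compares it with the closest earlier arguments.

\section{Preliminaries}\label{sec.prelim}

\subsection{Notations}

We use first-order logic with equality over an arbitrary language, together with predicate variables $\ol{X}=X_1,\ldots,X_n$ of arities $k_1,\ldots,k_n$.
A structure $\calM$ has a non-empty domain $M$, and an environment $\theta$ assigns elements of $M$ to the individual variables.
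Equations between tuples are read componentwise, and the empty disjunction is $\bot$.
We write $\psi\subst{\ol{\chi}}$ for the result of substituting $\chi_j$ for $X_j$ in $\psi$, for all $j$ at once.

\subsection{Fixed points and Galois connections}

Let $(V,\sqsubseteq)$ be a partially ordered set.
A \emph{least fixed point} of a map $F\colon V\to V$ is an $L\in V$ such that $F(L)=L$, and $L\sqsubseteq R$ whenever $F(R)=R$.
For a set $D$, two maps $\alpha\colon\powset(D)\to V$ and $\gamma\colon V\to\powset(D)$ form a \emph{Galois connection} if
\begin{equation}\label{eq.galois}
A\subseteq\gamma(R)\quad\Leftrightarrow\quad\alpha(A)\sqsubseteq R
\qquad\text{for all }A\subseteq D\text{ and }R\in V.
\end{equation}
Both maps are then monotone.
Indeed, if $A\subseteq A'$, then $A\subseteq A'\subseteq\gamma(\alpha(A'))$, so $\alpha(A)\sqsubseteq\alpha(A')$.
If $R\sqsubseteq R'$, then $\alpha(\gamma(R))\sqsubseteq R\sqsubseteq R'$, so $\gamma(R)\subseteq\gamma(R')$.

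\section{Horn formula equations}\label{sec.feq}

The following definitions are those of~\cite[Section~3.2]{HK25}, with clauses written as implications.

\begin{definition}
A \emph{constrained Horn clause} is a formula $B\to H$.
Its \emph{head} $H$ is an atom $X_j(\ol{s})$ or $\bot$.
Its \emph{body} $B$ has the form
\[
\kappa\land X_{i_1}(\ol{t_1})\land\cdots\land X_{i_m}(\ol{t_m}),
\]
where $m\geq 0$ and $\kappa$ is a first-order formula without predicate variables.
A \emph{Horn formula equation} is a sentence $\exists\ol{X}\,\psi$ in which $\psi$ is a finite conjunction of such clauses, universally closed with respect to the individual variables.
\end{definition}

\begin{definition}\label{def.Phi}
With a Horn formula equation $\exists\ol{X}\,\psi$ we associate the tuple $\Phi_\psi=(\varphi_1,\ldots,\varphi_n)$ given by
\[
\varphi_j(\ol{X},\ol{x_j}):=\exists\ol{y}\bigvee_{B\to X_j(\ol{s})}\big(B\land\ol{x_j}=\ol{s}\big).
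\]
The disjunction runs over the clauses of $\psi$ with $X_j$ in the head, $\ol{y}$ lists the free individual variables of these clauses, and $\ol{x_j}$ is a $k_j$-tuple of fresh variables.
\end{definition}

\begin{example}
We use \eqref{eq.run} as a running example, in the structure $\Int$ with addition and a constant for each integer.
Its clauses are $\top\to X(1)$, $X(u)\to X(u+4)$ and $X(3)\to\bot$.
The only formula of $\Phi_\psi$ is equivalent to $x=1\lor\exists u\,(X(u)\land x=u+4)$.
\end{example}

\section{The abstract fixed-point theorem}\label{sec.thm}

We begin with the statement, which is~\cite[Theorem~32]{HK25}.
Model abstractions and the relation $\modelsa$ are explained in Section~\ref{sec.abstractions}.

\begin{theorem}[Abstract Horn fixed-point theorem]\label{thm.main}
Consider a Horn formula equation $\exists\ol{X}\,\psi$ and the formulas $\mu_j:=[\lfp_{X_j}\,\Phi_\psi]$, $1\leq j\leq n$.
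In every model abstraction $(\calM,G)$, the least fixed point that interprets $\ol{\mu}$ exists, and the following hold:
\begin{enumerate}
\item[(i)] $(\calM,G)\modelsa\exists\ol{X}\,\psi\leftrightarrow\psi\subst{\ol{\mu}}$.
\item[(ii)] If $R=(R_1,\ldots,R_n)$ is a tuple of abstract relations with $(\calM,G)\modelsa\psi\subst{R}$, then
$(\calM,G)\modelsa\bigwedge_{j=1}^n\forall\ol{x_j}\,(\mu_j(\ol{x_j})\to R_j(\ol{x_j}))$.
\end{enumerate}
\end{theorem}

\subsection{Model abstractions}\label{sec.abstractions}

\begin{definition}
A \emph{model abstraction} $(\calM,G)$ consists of a structure $\calM$ and a family $G=(V_k,\alpha_k,\gamma_k)_{k\in\Nat}$.
Each $(V_k,\sqsubseteq)$ is a partially ordered set, and the maps $\alpha_k\colon\powset(M^k)\to V_k$ and $\gamma_k\colon V_k\to\powset(M^k)$ satisfy~\eqref{eq.galois}.
The elements of $V_k$ are the $k$-ary \emph{abstract relations}.
\end{definition}

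In~\cite{HK25} the $V_k$ are required to be lattices, so every model abstraction considered there is covered.
From now on $V:=V_{k_1}\times\cdots\times V_{k_n}$, ordered componentwise.

\begin{definition}
The relation $\modelsa$ treats first-order atoms, connectives and individual quantifiers in the usual way.
For $R\in V$, the expression $\chi\subst{R}$ stands for $\chi$ with each $X_j$ interpreted as $\gamma_{k_j}(R_j)$.
Likewise, $R_j$ inside a formula denotes $\gamma_{k_j}(R_j)$.
The sentence $\exists\ol{X}\,\psi$ is true if $\psi\subst{R}$ is true for some $R\in V$.

For $\Phi_\psi=(\varphi_1,\ldots,\varphi_n)$ define $F^{\#}\colon V\to V$ by
\[
F^{\#}(R)_j:=\alpha_{k_j}\big(\{\ol{a}\in M^{k_j}\mid\calM\models\varphi_j(\gamma_{k_1}(R_1),\ldots,\gamma_{k_n}(R_n),\ol{a})\}\big).
\]
The predicate $[\lfp_{X_j}\,\Phi_\psi]$ denotes $\gamma_{k_j}(L_j)$, where $L$ is the least fixed point of $F^{\#}$.
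\end{definition}

This is the semantics of~\cite[Section~4.1]{HK25}, spelled out for the formulas that occur in Theorem~\ref{thm.main}.
Taking $V_k=\powset(M^k)$ and identity maps gives standard semantics.

\begin{example}\label{ex.domains}
Suppose that $V_k\subseteq\powset(M^k)$ contains $M^k$ and is closed under arbitrary intersections.
Order it by inclusion, let $\gamma_k(R)=R$, and let $\alpha_k(A)$ be the least member of $V_k$ that contains $A$.
Then \eqref{eq.galois} holds.
Over $\Int$ we obtain $G_{\mathrm{int}}$ by taking for $V_k$ the products of $k$ intervals, which may be empty or unbounded.
We obtain $G_{\mathrm{res}}$ by taking the cosets of subgroups of $\Int^k$ together with $\emptyset$.
\end{example}

\subsection{Proof of the fixed-point theorem}\label{sec.proof}

We write $F^{\#}$ as the composition of a map $T$, which records whether $\bot$ is derived, and a map $\alpha$, which ignores this information.

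\begin{proof}[Proof of Theorem~\ref{thm.main}]
Say that $R\in V$ \emph{satisfies} $\psi$ if $(\calM,G)\modelsa\psi\subst{R}$.
Let $U$ consist of $\bot$ and all formal expressions $X_j(\ol{a})$ with $1\leq j\leq n$ and $\ol{a}\in M^{k_j}$.
Evaluating the terms of a head $H$ in an environment $\theta$ gives an element $H^\theta$ of $U$, with $\bot^\theta=\bot$.
Define $T\colon V\to\powset(U)$ and $\alpha\colon\powset(U)\to V$ by
\begin{align*}
T(R)&:=\{H^\theta\mid B\to H\text{ is a clause of }\psi\text{ and }(\calM,G),\theta\modelsa B\subst{R}\},\\
\alpha(A)&:=(\alpha_{k_1}(A_1),\ldots,\alpha_{k_n}(A_n)),\qquad\text{where }A_j:=\{\ol{a}\mid X_j(\ol{a})\in A\}.
\end{align*}
Both maps are monotone, because the $\alpha_k$ and $\gamma_k$ are monotone and a true body stays true when the relations grow.
By Definition~\ref{def.Phi}, the formula $\varphi_j\subst{R}$ holds of $\ol{a}$ iff $X_j(\ol{a})\in T(R)$.
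Thus $F^{\#}=\alpha\circ T$.

Call $R$ \emph{closed} if $\alpha(T(R))\sqsubseteq R$.
A tuple $R$ satisfies $\psi$ iff it makes every head in $T(R)$ true, that is, iff $T(R)_j\subseteq\gamma_{k_j}(R_j)$ for all $j$ and $\bot\notin T(R)$.
By~\eqref{eq.galois} this reads
\begin{equation}\label{eq.sat}
R\text{ satisfies }\psi\quad\Leftrightarrow\quad R\text{ is closed and }\bot\notin T(R).
\end{equation}

Now form, in $\powset(U)$, the intersection
\[
P:=\bigcap_{R\text{ closed}}T(R),\qquad\text{and put}\quad L:=\alpha(P).
\]
Since $\alpha$ is monotone,
\begin{equation}\label{eq.least}
L\sqsubseteq\alpha(T(R))\sqsubseteq R\qquad\text{for every closed }R.
\end{equation}
Applying $T$ and intersecting over $R$ gives $T(L)\subseteq P$.
Applying $\alpha$ to this inclusion shows that $L$ is closed, whence $P\subseteq T(L)$.
So $T(L)=P$, and $F^{\#}(L)=\alpha(P)=L$.
Every fixed point of $F^{\#}$ is closed, so by~\eqref{eq.least} $L$ is the least one.
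Hence $\mu_j$ denotes $\gamma_{k_j}(L_j)$, and $\psi\subst{\ol{\mu}}$ is true iff $L$ satisfies $\psi$.

If $L$ satisfies $\psi$, then it witnesses $\exists\ol{X}\,\psi$.
Conversely, let $R$ be any tuple that satisfies $\psi$.
By~\eqref{eq.sat}, $R$ is closed and $\bot\notin T(R)$.
Therefore $\bot\notin P=T(L)$, and $L$ satisfies $\psi$ by~\eqref{eq.sat}.
This proves~(i).
For the same $R$, \eqref{eq.least} gives $\gamma_{k_j}(L_j)\subseteq\gamma_{k_j}(R_j)$ for all $j$, which is~(ii).
\end{proof}

\begin{example}
Consider the running example in the two abstractions of Example~\ref{ex.domains}.
The set $T(R)$ consists of $X(1)$, all $X(a+4)$ with $a\in R$, and also $\bot$ if $3\in R$.

In $(\Int,G_{\mathrm{res}})$ the closed elements are $1+4\Int$, $1+2\Int$ and $\Int$.
So $P=\{X(a)\mid a\in 1+4\Int\}$ and $L=1+4\Int$.
As $\bot\notin P$, the equation is true.

In $(\Int,G_{\mathrm{int}})$ the closed elements are the intervals that contain $[1,\infty)$.
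So $P=\{\bot,X(1)\}\cup\{X(a)\mid a\geq 5\}$ and $L=[1,\infty)$.
As $\bot\in P$, the equation is false.
\end{example}

\begin{remark}
In~\cite[Remark~36]{HK25} the completeness of the lattices $V_k$ is inferred from the Galois connection.
This is correct for surjective $\alpha_k$, but not in general.
Take $V_k=(\Nat,\leq)$, let $\gamma_k(0)=\emptyset$ and $\gamma_k(r)=M^k$ for $r\geq 1$, and let $\alpha_k(\emptyset)=0$ and $\alpha_k(A)=1$ for $A\neq\emptyset$.
Then \eqref{eq.galois} holds, although $V_k$ has no greatest element.
One can simply add completeness to the definition in~\cite{HK25}, where it is evidently intended.
The proof above applies with or without this addition.
\end{remark}

\begin{remark}
Theorem~\ref{thm.main} concerns Horn formula equations and least witnesses.
In~\cite[Section~4.3]{HK25} it is transferred to dual-Horn equations, whose clauses contain at most one negated $X_j$-atom, by replacing each $X_j$ with $\neg X_j$.
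The assertion is that $\exists\ol{X}\,\psi$ is equivalent to $\psi\subst{\ol{\neg\mu}}$, where $\ol{\mu}$ belongs to the transformed equation.
In standard semantics this follows from Theorem~\ref{thm.main}, since complementation permutes the relations.
We do not claim it for model abstractions, where it can fail.
In $(\Int,G_{\mathrm{int}})$ no interval satisfies $\psi=X(0)\land\neg X(1)\land X(2)$.
But the transformed clauses are $\neg X(0)$, $X(1)$ and $\neg X(2)$, so $\mu$ denotes $\{1\}$ and $\psi[X\backslash\neg\mu]$ is true.
\end{remark}

\section{Related Work}\label{sec.related}

\paragraph{Horn formula equations.}
The theorem for standard semantics is~\cite[Lemma~6]{HK21}.
Its proof checks base, induction and end clauses against the fixed point supplied by the Knaster--Tarski theorem.
The abstract version was conjectured in the same paper, and the only earlier proof of it that we know is the one in~\cite{HK25}.
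There the work is done by a normal form (Lemma~31) and an abstract, simultaneous version of the Nonnengart--Sza{\l}as lemma (Lemma~41), which rests on Lemmas~2 and~12 and on Knaster--Tarski for products of complete lattices.
In our proof, what remains of the normal form is the equivalence~\eqref{eq.sat}, which is read off from the meaning of a clause.
The rest is replaced by~\eqref{eq.least} and the identity $T(L)=P$.
This identity is used twice: applying $\alpha$ gives the fixed point, and testing for $\bot$ gives the witness property.

\paragraph{Abstract interpretation.}
The operator $F^{\#}$ is a best abstract transformer in the sense of Cousot and Cousot~\cite{CC79}.
The closest order-theoretic result is Ranzato's abstract inductive invariant principle~\cite[Lemma~3.2]{Ranzato}.
For a monotone map $f$ on a complete lattice and a Galois connection with surjective $\alpha$, it states that $\gamma(\lfp(\alpha f\gamma))\leq c$ iff $f(\gamma(a))\leq\gamma(a)\leq c$ for some abstract $a$.
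Its proof uses~\eqref{eq.galois} just as we do in~\eqref{eq.sat}, and then invokes fixed-point induction in the abstract lattice.
One could prove Theorem~\ref{thm.main} by adapting that argument and joining it to the one in~\cite{HK21}.
This would retain the appeal to Knaster--Tarski.
It would also need extra steps for non-surjective $\alpha$ and for clauses such as $X(0)\land X(1)\to\bot$, which do not express an upper bound on $X$.

\paragraph{Logic programming.}
The map $T$ is the immediate consequence operator of~\cite{vEK}, preceded by the maps $\gamma_k$.
Least models are obtained as intersections there, and van Benthem~\cite{vB} relates intersections of predicates to least fixed-point logic.
Regarding falsity as one more derivable atom is common in the analysis of constrained Horn clauses; see Kafle and Gallagher~\cite{KG} and Bakhirkin and Monniaux~\cite{BM}.
We use this device only on the side of $\powset(U)$.
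Making $\bot$ a further predicate variable would alter $\Phi_\psi$ and would interpret $\bot$ in $V_0$, which need not represent falsity.

\paragraph{Fixed point theorems.}
The verification of $T(L)=P$ is Tarski's argument~\cite{Tarski}, carried out on the sets $T(R)$ instead of the elements $R$.
That a least fixed point of $\alpha\circ T$ can be obtained from the other side of the composition is known as the rolling rule of fixed-point calculus; see~\cite{Backhouse}.
We claim no novelty for this order-theoretic fact.

\section{Conclusion}

We have derived the abstract fixed-point theorem for Horn formula equations from the definitions alone.
The set $P$ of immediate consequences common to all closed tuples carries the whole statement.
Its abstraction is the least fixed point, and this fixed point is the least witness unless $P$ contains $\bot$, in which case there is no witness.
The argument is the same for one or several predicate variables, and for standard semantics or abstract domains given by Galois connections.

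\begin{thebibliography}{99}

\bibitem{Ackermann}
W.~Ackermann.
Untersuchungen \"uber das Eliminationsproblem der mathematischen Logik.
\emph{Mathematische Annalen} 110 (1935), 390--413.

\bibitem{Backhouse}
R.~Backhouse.
Galois connections and fixed point calculus.
In \emph{Algebraic and Coalgebraic Methods in the Mathematics of Program Construction}, LNCS 2297, Springer, 2002.

\bibitem{BM}
A.~Bakhirkin and D.~Monniaux.
Combining forward and backward abstract interpretation of Horn clauses.
In \emph{Static Analysis (SAS)}, 2017. arXiv:1707.01277.

\bibitem{vB}
J.~van Benthem.
Minimal predicates, fixed-points, and definability.
\emph{Journal of Symbolic Logic} 70(3) (2005), 696--712.

\bibitem{Bjorner}
N.~Bj{\o}rner, A.~Gurfinkel, K.~McMillan and A.~Rybalchenko.
Horn clause solvers for program verification.
In \emph{Fields of Logic and Computation II}, LNCS 9300, Springer, 2015, 24--51.

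\bibitem{CC77}
P.~Cousot and R.~Cousot.
Abstract interpretation: a unified lattice model for static analysis of programs by construction or approximation of fixpoints.
In \emph{POPL}, 1977, 238--252.

\bibitem{CC79}
P.~Cousot and R.~Cousot.
Systematic design of program analysis frameworks.
In \emph{POPL}, 1979, 269--282.

\bibitem{vEK}
M.~H. van Emden and R.~A. Kowalski.
The semantics of predicate logic as a programming language.
\emph{Journal of the ACM} 23(4) (1976), 733--742.

\bibitem{HK21}
S.~Hetzl and J.~Kloibhofer.
A fixed-point theorem for Horn formula equations.
In \emph{Horn Clauses for Verification and Synthesis (HCVS)}, 2021. arXiv:2109.04633.

\bibitem{HK25}
S.~Hetzl and J.~Kloibhofer.
An abstract fixed-point theorem for Horn formula equations.
\emph{ACM Transactions on Computational Logic} (2025), doi:10.1145/3779416.
Our references are to the version arXiv:2511.08162.

\bibitem{KG}
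B.~Kafle and J.~P. Gallagher.
Convex polyhedral abstractions, specialisation and property-based predicate splitting in Horn clause verification.
In \emph{Horn Clauses for Verification and Synthesis (HCVS)}, 2014. arXiv:1412.1154.

\bibitem{NS}
A.~Nonnengart and A.~Sza{\l}as.
A fixpoint approach to second-order quantifier elimination with applications to correspondence theory.
In \emph{Logic at Work: Essays Dedicated to the Memory of Helena Rasiowa}, Physica-Verlag, 1998.

\bibitem{Ranzato}
F.~Ranzato.
Decidability and synthesis of abstract inductive invariants.
In \emph{CONCUR}, 2020.
Our references are to the version arXiv:2004.03170.

\bibitem{Schroeder}
E.~Schr\"oder.
\emph{Vorlesungen \"uber die Algebra der Logik}, volume~1.
Teubner, 1890.

\bibitem{Tarski}
A.~Tarski.
A lattice-theoretical fixpoint theorem and its applications.
\emph{Pacific Journal of Mathematics} 5 (1955), 285--309.

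\end{thebibliography}

\end{document}
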